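# Less Than One Sale: Optimal Adaptive Pricing in the Pool Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pool model of Cui, Jia and Lavastida, a fixed set of customers checks the price at random times, and each purchase lowers the buyer's valuation. The seller sees sales but not buyers, so pricing is a partially observable control problem even when the valuations are known. The optimal policy has remained open, and the best price calendar was only known to be within a factor $k$ of it, where $k$ is the number of prices. We solve the unit-demand problem exactly. There is an optimal adaptive policy that **never raises the price**, depends only on time and cumulative sales, and is given by $n$ ordinary differential equations for $n$ customers. It earns at most $p_1/(e-1)$ more than the best calendar, where $p_1$ is the top price. This holds for every market size, price set and interaction rate, and the constant is sharp. For general diminishing marginal utility, price increases can help. Even so, the additive gap is at most logarithmic in $n$, also for a seller who tracks every customer.

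## 1. Introduction

How a price should respond to sales is a basic question in revenue management. For a **stream** of independent customers and a limited stock, Gallego and van Ryzin (1994) answered it in two parts. They characterized the optimal policy, which raises the price after a sale. They also showed that a seller who ignores the sales record loses $O(\sqrt n)$ in a market of size $n$.

Many products are sold to a **pool** instead. Think of a video game on the wish lists of a fixed audience. Copies are unlimited, each person looks at the price now and then, and nobody buys twice. Each sale changes the composition of the remaining market. Cui, Jia and Lavastida (2023), henceforth CJL, introduced a model of such markets. They found the best non-adaptive policy, used it as the benchmark for learning, and left the understanding of adaptive policies as an open problem.

We give both parts of the answer for the pool: the optimal policy, and the exact worst-case cost of ignoring sales.

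### 1.1. The Difficulty: An Informal Description

Suppose that $d_j$ customers value the product at $p_j$ or more, and that $q$ units have been sold. If all of them sold at $p_j$ or above, then exactly $d_j-q$ customers would still accept $p_j$. So a seller who only lowers the price always knows her current demand.

Now let her return to $p_j$ after selling at a lower price. The demand at $p_j$ is then hidden, and its distribution depends on the whole history. It is also **at least** $d_j-q$, since some earlier buyers may have had low valuations. The one-dimensional model with demand $d_j-q$ therefore gives only a lower bound on the optimum.

For non-adaptive policies, CJL rule out price increases by swapping two time intervals. That argument fails for adaptive policies, because the later price may depend on what happened in the earlier interval. CJL accordingly remark that optimal adaptive prices may not be monotone.

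### 1.2. Our Contributions

| Discount function | Optimal adaptive policy | $\mathrm{OPT}-\mathrm{OPT}_{\rm NA}$ | $\mathrm{OPT}/\mathrm{OPT}_{\rm NA}$ |
|---|---|---|---|
| Unit demand (CJL) | open | not studied | $\le k$ |
| Unit demand (here) | explicit markdown | $\le p_1/(e-1)$, sharp | $\le 1+\frac1{(e-1)n_1}$ |
| Arbitrary (here) | may raise prices | $O(kp_1(1+\lambda+\log n))$ | $\le \frac e{e-1}$ |

*Table 1. OPT and $\mathrm{OPT}_{\rm NA}$ are the adaptive and non-adaptive optima, $\lambda$ is the interaction rate, and $n_1$ is the number of top-valuation customers.*

**1. Unit Demand: An Exact Solution.**

(a) **Optimal Policy.** It is optimal to post the monopoly price for the residual demand $d_j-q$, at a marginal cost that depends only on $q$ and the time left (Theorem 1). This price never rises, and it can be computed in polynomial time.

(b) **Technique.** We give the seller extra anonymous information that makes the problem fully observable. A change of measure then shows, one price at a time, that the information has no value.

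**2. Unit Demand: The Value of Adaptivity.**

(a) **A Constant Gap.** Every adaptive policy is matched by a calendar in a market with $1/(e-1)\approx0.582$ additional top customers (Theorem 2).

(b) **Optimality.** No smaller constant works (Theorem 3).

**3. General Discount Functions: A Logarithmic Gap.** The bounds in the last row of Table 1 hold even against a seller who observes every visit of every customer (Theorem 4). Two examples show that Theorems 1 and 2 themselves do not extend to general discount functions.

### 1.3. Related Work

**1.3.1. Markdown Pricing.** The closest work is CJL. For unit demand, they show that some optimal non-adaptive policy is a markdown, that markdown revenue is concave, and that the adaptivity ratio is at most $k$. Optimal markdowns also arise in deterministic skimming models (Besanko and Winston 1990) and under reference effects (Agrawal and Tang 2024). In those models the seller knows the state.

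**1.3.2. Adaptivity Gaps.** Ma, Simchi-Levi and Zhao (2021) prove multiplicative guarantees for calendars under limited inventory. Asadpour and Nazerzadeh (2016) show that the adaptivity ratio of stochastic submodular maximization is $e/(e-1)$. Our ratio bound for general discount functions is an instance of this phenomenon, and its proof is the Poisson argument of Calinescu et al. (2007). What is new here are the additive bounds. Theorem 2 has the form of the theorem of Bulow and Klemperer (1996), in which an extra buyer outweighs an optimal mechanism.

**1.3.3. Partially Observable Control and Other Tools.** Partially observable problems are intractable in general (Papadimitriou and Tsitsiklis 1987). Bounding a control problem by revealing information is a standard device (Brown, Smith and Sun 2010). Our Lemma 1 is a controlled version of the intertwining criterion of Rogers and Pitman (1981). Section 5 uses the concavity of Poissonized matroid rank functions (Dughmi, Roughgarden and Yan 2011). It also uses an average over the simplex of the kind found in universal portfolios (Cover 1991, Blum and Kalai 1999).

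## 2. Formulation

### 2.1. The General Pool Model

The prices are $p_1>\dots>p_k>0$. Put $p_{k+1}=0$ and $w_j=p_j-p_{j+1}$. There are $n$ customers, and inventory is unlimited. After $m$ purchases, customer $i$ has valuation $\psi(m)v_i$, where the *discount function* $\psi$ is non-increasing. She checks the price at the times of her own independent Poisson process, and buys one unit if the price is at most her valuation.

CJL use rate $\lambda$ and horizon $1$. We use the equivalent scaling with **rate $1$ and horizon $\lambda$**. The seller knows the instance.

A *policy* $X=(X_t)$ is a price process that is predictable with respect to cumulative sales and an independent random seed. It is *non-adaptive* if it is deterministic, and a *markdown* policy if it never increases. Let $\mathrm{Rev}(X)$ be its expected revenue. Let $\mathrm{OPT}$ and $\mathrm{OPT}_{\rm NA}$ be the suprema over all policies and over non-adaptive policies.

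A *calendar* $\mathbf t\in\mathbb R_+^k$ posts the prices in decreasing order, spending time $t_j$ at $p_j$. The *occupation vector* $\bar{\mathbf t}$ of a policy $X$ is given by $\bar t_j=\mathbb E\int_0^\lambda\mathbb 1(X_t=p_j)\,dt$.

### 2.2. The Unit-Demand Pool Model (UDPM)

Sections 3 and 4 concern $\psi(m)=\mathbb 1(m=0)$. Round the valuations down to the price set and discard those below $p_k$. Let $n_j$ customers have valuation $p_j$, and put $d_j=n_1+\dots+n_j$. Number the customers so that $[d_j]=\{1,\dots,d_j\}$ are those who accept $p_j$.

A price with $n_j=0$ either sells nothing or sells to the same customers as the next higher price. We delete such prices and assume $n_j\ge1$ for all $j$. To lose no generality, our upper bounds also allow an *idle* price $p_0>p_1$, with $d_0=0$. The same reduction covers a closed interval of prices.

CJL show that $\mathrm{OPT}_{\rm NA}$ is attained by a calendar. After summation by parts, their revenue formula is

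$$\mathrm{Rev}(\mathbf t)=\sum_{\ell=1}^k n_\ell\, r_\ell(\mathbf t),\qquad r_\ell(\mathbf t)=\sum_{j\ge\ell}w_j\left(1-e^{-(t_\ell+\dots+t_j)}\right).\tag{1}$$

We regard these as functions on all of $\mathbb R_+^k$, where they are concave and non-decreasing.

## 3. Optimal Adaptive Policy

### 3.1. The Residual-Demand Policy

The monopoly profit for the residual demand after $q$ sales, at marginal cost $y$, is

$$H_q(y)=\max_{j\in[k]}\,(d_j-q)^+(p_j-y)^+.$$

Define functions of the remaining time $\tau$ by $W_n\equiv0$ and, for $0\le q<n$,

$$W_q(0)=0,\qquad W_q'(\tau)=H_q(\Delta_q(\tau)),\qquad \Delta_q=W_q-W_{q+1}.\tag{2}$$

**Definition 1 (Residual-Demand Policy).** After $q<n$ sales and with time $\tau$ left, the *residual-demand* (RD) policy posts the lowest price that attains the maximum in $H_q(\Delta_q(\tau))$. After $n$ sales it posts $p_k$.

**Theorem 1 (Optimal Adaptive Policy).** *In every UDPM instance, the RD policy is a markdown policy and is optimal among all policies. Its revenue is $\mathrm{OPT}=W_0(\lambda)$. A markdown policy within $\varepsilon p_1$ of OPT can be computed in time polynomial in $n,k,\lambda$ and $1/\varepsilon$.*

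For example, when $k=2$ the seller switches to $p_2$ as soon as

$$(n_1-q)(p_1-p_2)\le n_2\,p_2\,e^{-\tau}.$$

On this region (2) is solved by $W_q=(n-q)p_2(1-e^{-\tau})$. In a pool, then, **strong** sales bring a markdown forward. With a stream and limited stock, it is weak sales that do so.

**Remark 1.** The theorem needs sales to be anonymous. Take $n_1=n_2=1$ and $p_1-p_2\le p_2e^{-\lambda}$, so that RD posts $p_2$ throughout. A seller who saw the low customer buy would gain by moving to $p_1$. This is the scenario in CJL's remark. Theorem 1 shows that, under optimal play, the sales record never gives a reason for such a move.

The easier half of the theorem is proved in Appendix A.2.

**Proposition 1 (Price Monotonicity).** *The RD policy is a markdown policy and earns $W_0(\lambda)$.*

The rest of this section shows that no policy earns more.

### 3.2. Key Component: Anonymous Labels

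Imagine that customers keep checking the price after buying. Give each customer a *label*: the index of the highest price she has seen that is at most her initial valuation. If there is none, her label is $\infty$. Let $C_j(t)$ count the customers with label at most $j$, and let $C_0=0$.

Then $C_k(t)$ is the number of sales. We reveal the whole vector $C=(C_1,\dots,C_k)$ to the seller. It takes values in the finite set of $c$ with $0=c_0\le c_1\le\dots\le c_k$ and $c_j\le d_j$.

**Definition 2 (Cascade).** A *cascade from $\ell$* increases $c_\ell$ by one. For $j=\ell+1,\dots,k$ in turn, it then increases $c_j$ by one with probability

$$\frac{d_j-c_j}{d_j-c_{j-1}},$$

and stops at the first failure. All probabilities use the values before the cascade.

**Lemma 1 (Labels Form a Markov Chain).** *Under any policy, $C$ has the following transition rates with respect to its own history and the seed. While the price is $p_\ell$, a cascade from $\ell$ occurs at rate $d_\ell-C_\ell$, and there are no other transitions.*

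The reason is that, given the history of $C$, all feasible assignments of labels to customers are equally likely (Appendix A.3). The problem is now fully observable, but its state has $k$ dimensions.

### 3.3. Removing One Price at a Time

We pass to discrete time with step $\delta<1/n$. Square brackets hold the number $s$ of steps left. Let $H_q^j$ be $H_q$ with the maximum restricted to the prices $p_j,\dots,p_k$. Define

$$W_q^j[0]=0,\qquad W_q^j[s+1]=W_q^j[s]+\delta H_q^j(\Delta_q^j[s]),\qquad\Delta_q^j=W_q^j-W_{q+1}^j,$$

with $W_n^j=\Delta_n^j=0$ and $W^{k+1}=0$. Thus $W^1$ is the Euler scheme for (2).

**Definition 3 (Truncated Problems).** For $0\le j\le k$, *Problem $j$* has state $(c_1,\dots,c_j)$. With $s\ge1$ steps left, the seller has two kinds of action.

- She may quit and collect $W_{c_j}^{j+1}[s]$.
- She may spend one step at a price $p_\ell$ with $0\le\ell\le j$. With probability $\delta(d_\ell-c_\ell)$, a cascade from $\ell$ then acts on the first $j$ coordinates. She earns $p_\ell$ if $c_j$ increases.

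Let $V^j[c_1,\dots,c_j;s]$ be the optimal value, which is $0$ for $s=0$.

Problem $k$ is the problem of a seller who sees $C$. Problem $0$ is the one-dimensional model. The next statement links them and is the core of the proof.

**Proposition 2 (Removing a Price).** *For every $j\in[k]$, every $s$ and every state of Problem $j-1$,*

$$V^j[c_1,\dots,c_{j-1},c_{j-1};s]\le V^{j-1}[c_1,\dots,c_{j-1};s].$$

To see the idea, let $m=d_j-c_j$ and consider the gain from having access to prices above $p_j$. Posting $p_j$ uses up time, lowers $m$, and leaves the other coordinates alone. If the gain increases in $m$ and $s$, there is no reason to post $p_j$ before a higher price. The one-step gain need not increase in $m$, but it does after division by $m$. That division is a size-biasing of the dynamics, which preserves monotonicity. Appendix A.4 gives the details.

### 3.4. Concluding the Proof

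Let $V(c,\tau)$ solve $V(c,0)=0$ and

$$\partial_\tau V(c,\tau)=\max_{0\le\ell\le k}(d_\ell-c_\ell)\,\mathbb E\big[p_\ell\mathbb 1(c_k'>c_k)+V(c',\tau)-V(c,\tau)\big],\tag{3}$$

where $c'$ results from a cascade from $\ell$. Terms with rate zero are read as zero. By Lemma 1 and Dynkin's formula, revenue to date plus $V(C(t),\lambda-t)$ is a supermartingale under every policy. Hence $\mathrm{OPT}\le V(\mathbf 0,\lambda)$.

Quitting pays nothing in Problem $k$, so $V^k$ is the Euler scheme for (3). In Problem $0$ the seller can only idle or quit, and $W_0^1[s]$ is non-decreasing in $s$. Proposition 2 therefore gives

$$V^k[\mathbf 0;s]\le V^{k-1}[\mathbf 0;s]\le\dots\le V^0[s]=W_0^1[s].$$

Both (2) and (3) are finite systems with globally Lipschitz right-hand sides, so their Euler schemes converge. Taking $\delta=\lambda/s$ and $s\to\infty$ yields $\mathrm{OPT}\le W_0(\lambda)$. Proposition 1 gives equality. The computational claim is proved in Appendix A.5. ∎

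## 4. The Value of Adaptivity

We now compare an arbitrary policy with the calendar that spends the same expected time at each price. Throughout, $\alpha=1/(e-1)$.

**Theorem 2 (Less Than One Sale).** *In the UDPM, every policy $X$ with occupation vector $\bar{\mathbf t}$ satisfies*

$$\mathrm{Rev}(X)\le\mathrm{Rev}(\bar{\mathbf t})+\alpha\,r_1(\bar{\mathbf t}).\tag{4}$$

*Consequently,*

$$\mathrm{OPT}-\mathrm{OPT}_{\rm NA}\le\frac1{e-1}\min\left\{p_1,\ \frac{\mathrm{OPT}_{\rm NA}}{n_1}\right\}.$$

The right side of (4) is formula (1) with $n_1$ replaced by $n_1+\alpha$. Attracting one more top customer is thus worth more than reacting optimally to sales.

The proof (Appendix B.1) builds a random calendar from the final label counts. Its mean is at most $\bar{\mathbf t}$. On every sample path, its value in the enlarged market is at least the policy's realized revenue. Concavity then gives (4). No concentration inequality is used, so no $\sqrt n$ term appears.

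**Theorem 3 (Sharpness).** *The supremum of $(\mathrm{OPT}-\mathrm{OPT}_{\rm NA})/p_1$ over UDPM instances is $1/(e-1)$.*

The supremum is approached by evenly spaced valuations and $\lambda\approx n$; see Appendix B.2.

**Remark 2.** CJL measure regret against $\mathrm{OPT}_{\rm NA}$ because OPT was not understood. By Theorem 2, the regret of any learning policy differs by less than $0.582\,p_1$ between the two benchmarks.

## 5. General Discount Functions

### 5.1. Two Examples

**Price increases can help.** Let $\psi(0)=1$ and $\psi(m)=1/2$ for $m\ge1$. Take prices $\{3/2,1\}$, valuations $3$ and $1$, and $\lambda=1$. The first customer buys at every visit. The second buys at most once, at price $1$.

A markdown policy learns nothing about the second customer before it switches. It therefore earns at most $\frac32+\max_t(1-e^{-t}-\frac t2)<1.66$. Posting $1$ until the first sale and $3/2$ afterwards earns $\frac32+\frac14(1-e^{-2})>1.71$.

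**The gap can grow with $\lambda$.** Let $\psi(m)=\mathbb 1(m<b)$ and $\lambda=3b/2$. Take prices $\{1,1/4\}$ and valuations $1,\frac14,\frac14$. Marking down after the $b$-th sale earns $5b/4-o(1)$ as $b\to\infty$, by Poisson tail bounds.

By Lemma 2(a) below, a calendar is optimal among non-adaptive policies. Suppose it spends time $t$ at price $1$, and let $P\sim\mathrm{Poi}(t)$. It earns at most

$$b-\tfrac34\mathbb E(b-P)^++\tfrac12(\lambda-t)\ \le\ \tfrac54b-\tfrac14\mathbb E|P-b|.$$

Either $t\le b/2$, or every atom of $P$ has mass $O(b^{-1/2})$. In both cases the gap is $\Omega(\sqrt\lambda)$.

### 5.2. A Logarithmic Gap

The dependence on the market size nevertheless stays small. Let $\mathrm{OPT}_{\rm full}\ge\mathrm{OPT}$ be the optimum for a seller who observes all past visits of all customers. She still posts one common price.

**Theorem 4 (Adaptivity Gap for Any Discount Function).** *For every non-increasing $\psi$, even one that differs between customers,*

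$$\mathrm{OPT}_{\rm full}-\mathrm{OPT}_{\rm NA}\le(k-1)\,p_1\big(\lambda+1+\ln^+(\lambda n)\big).$$

*Moreover, $\mathrm{OPT}_{\rm full}\le\frac e{e-1}\mathrm{OPT}_{\rm NA}$.*

The starting point is that diminishing marginal utility defines a matroid. For $z\in\mathbb Z_+^k$, let $R_i(z)$ be customer $i$'s total payment when she receives $z_j$ offers at each price $p_j$, in decreasing order of price. Write $D_\ell R(z)=R(z+e_\ell)-R(z)$.

**Lemma 2 (Structure of Payments).** *For every $i$ and $z$:*

*(a) The same offers in any other order yield at most $R_i(z)$.*

*(b) $D_\ell R_i$ takes values in $[0,p_\ell]$ and is non-increasing in each coordinate.*

*(c) The matrix $(D_aD_bR_i(z))_{a,b\in[k]}$ is negative semidefinite.*

We prove Theorem 4 by tracking a soft maximum, over all calendars for the remaining time, of the expected final value of $\sum_iR_i$. Each customer adds a variance term to the drift of this quantity. The same customer also adds curvature to the revenue function. The Brascamp–Lieb inequality trades one against the other, so the $n$ variances sum to at most $k-1$. See Appendix C.

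## 6. Conclusion and Future Directions

With unit demand, the hidden composition of the pool plays no role in optimal pricing. A markdown driven by time and cumulative sales is optimal, and a calendar loses less than one sale at the top price. For general discount functions, the loss is at most logarithmic in the market size. We leave three questions open.

- **The Logarithm.** We do not know whether the term $\ln n$ in Theorem 4 is necessary.
- **Identified Buyers.** Is $\mathrm{OPT}_{\rm full}-\mathrm{OPT}_{\rm NA}=O(p_1)$ in the UDPM?
- **Random Valuations.** Does Theorem 2 persist when the seller knows only independent, non-identical priors?

## Appendix A. Omitted Proofs from Section 3

### A.1. The One-Dimensional Value Functions

**Lemma 3 (Monotone Marginal Values).** *For each $j\in[k]$, $\Delta_q^j[s]$ lies in $[0,p_j]$, is non-decreasing in $s$, and is non-increasing in $q$. Also $W^{j+1}\le W^j$.*

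*Proof.* Drop the superscript $j$. The function $H_q(y)\ge0$ is non-increasing and $n$-Lipschitz in $y$. It is non-increasing and convex in $q$, and $H_n=0$. For $q<n$,

$$\Delta_q[s+1]=\Delta_q[s]+\delta H_q(\Delta_q[s])-\delta H_{q+1}(\Delta_{q+1}[s]).\tag{5}$$

Since $\delta n<1$, the right side is non-decreasing in both $\Delta_q[s]$ and $\Delta_{q+1}[s]$. Also $\Delta_q[1]\ge0=\Delta_q[0]$. Induction gives monotonicity in $s$, and hence non-negativity. If $\Delta_q[s]\le p_j$, then $\Delta_q[s+1]\le\Delta_q[s]+\delta n(p_j-\Delta_q[s])\le p_j$.

For monotonicity in $q$, let $q\le n-2$. Suppose that $\Delta_q,\Delta_{q+1},\Delta_{q+2}$ have values $y_0\ge y_1\ge y_2$ at step $s$. At step $s+1$,

$$\begin{aligned}\Delta_q-\Delta_{q+1}&=y_0-y_1+\delta\big[H_q(y_0)-2H_{q+1}(y_1)+H_{q+2}(y_2)\big]\\&\ge(1-\delta n)(y_0-y_1)+\delta\big[H_q(y_1)-2H_{q+1}(y_1)+H_{q+2}(y_1)\big]\ge0.\end{aligned}$$

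The case $q=n-1$ is non-negativity.

Finally, $a+\delta H_q^j(a-b)$ is non-decreasing in $a$ and $b$, and $H_q^{j+1}\le H_q^j$. Induction on $s$ gives $W^{j+1}\le W^j$. ∎

### A.2. Proof of Proposition 1

Take $j=1$ in Lemma 3. Monotonicity in $s$ and (5) show that $H_q(\Delta_q[s])$ is non-increasing in $q$. For $q=n-1$ it equals $p_k(1-\delta)^s$. Now let $\delta\to0$. Then $\Delta_q(\tau)$ is non-increasing in $q$ and non-decreasing in $\tau$, and $H_q(\Delta_q(\tau))\ge p_ke^{-\tau}>0$ for $q<n$.

Along a sample path, the pair $(q,y)=(q,\Delta_q(\tau))$ therefore moves only to pairs with $q'\ge q$ and $y'\le y$. Let $p_j$ be posted at $(q,y)$, so that $y<p_j$. Any $i<j$ with $d_i>q'$ satisfies

$$\frac{d_i-q'}{d_j-q'}\cdot\frac{p_i-y'}{p_j-y'}\ \le\ \frac{d_i-q}{d_j-q}\cdot\frac{p_i-y}{p_j-y}\ \le\ 1,$$

because $d_i<d_j$ and $p_i>p_j$. Prices with $d_i\le q'$ have profit zero. So the lowest maximizing price at $(q',y')$ is at most $p_j$, and RD is a markdown policy.

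Under a markdown policy, the sales rate at $p_j$ is exactly $d_j-q$. By (2), revenue to date plus $W_q(\tau)$ is then a martingale under RD. ∎

### A.3. Proof of Lemma 1

Call a labeling *feasible* if every customer with a finite label $j$ lies in $[d_j]$. We claim that, given the seed and the history of $C$, the labeling is uniform among the feasible labelings with the current counts. This holds at time $0$. We induct over the jumps of $C$, of which there are at most $nk$.

At price $p_\ell$, the customers whose labels can change are those in $[d_\ell]$ with label greater than $\ell$. Call them *eligible*. Each moves to label $\ell$ at rate one, and every such move changes $C$. Every feasible labeling with counts $c$ has exactly $d_\ell-c_\ell$ eligible customers.

Until the next jump, the price path is determined by the observed history and the seed. The time of that jump is therefore conditionally independent of the labeling. So uniformity persists between jumps. At a jump, all pairs of a labeling and an eligible customer are equally likely.

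The new counts $c'$ reveal the old label $r>\ell$ of the customer who moved. Take any feasible labeling with counts $c'$. Its preimages are obtained by choosing a customer with label $\ell$ and resetting her label to $r$, which is always feasible. There are $c'_\ell-c'_{\ell-1}$ choices, whatever the labeling. This proves the claim.

It remains to find the law of $c'$. Let $A_j$ be the set of customers with label at most $j$. A uniform labeling is generated by choosing, for $j=1,\dots,k$ in turn, a uniform subset $A_j\setminus A_{j-1}$ of $[d_j]\setminus A_{j-1}$ with size $c_j-c_{j-1}$. The moving customer $i$ is uniform in $[d_\ell]\setminus A_\ell$. For $j\ge\ell$, the count $c_j$ increases exactly when $i\notin A_j$. For $j>\ell$,

$$\mathbb P(i\notin A_j\mid i\notin A_{j-1})=\frac{d_j-c_j}{d_j-c_{j-1}}.$$

This is the cascade. ∎

### A.4. Proof of Proposition 2

Fix $j$. Write a state of Problem $j$ as $(x,m)$, where

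$$x=(c_1,\dots,c_{j-1}),\qquad m=d_j-c_j,\qquad N=N(x)=d_j-c_{j-1}\ge1.$$

Then $0\le m\le N$, and $c_j=c_{j-1}$ means $m=N$. Primes denote values after one step.

Put $\Phi(m,s)=W^j_{d_j-m}[s]$. For $m\ge1$, put $\Delta=\Phi(m,s)-\Phi(m-1,s)$. By Lemma 3, $\Delta\le p_j$, and $\Delta$ is non-decreasing in $m$ and $s$.

**Step 1: The one-step gain.** At a price $p_\ell$ with $\ell<j$, the vector $x$ moves as in Problem $j-1$, regardless of $m$. The count $c_{j-1}$ increases with probability $\delta\rho$, where

$$\rho=(d_\ell-c_\ell)\prod_{\ell<i<j}\frac{d_i-c_i}{d_i-c_{i-1}}\ \le\ d_{j-1}-c_{j-1}\ \le\ N-1.$$

The first inequality follows by telescoping, since $d_i\ge d_{i-1}$. The second uses $n_j\ge1$.

If $c_{j-1}$ increases, then $N'=N-1$, and with conditional probability $m/N$ we have $m'=m-1$ and reward $p_\ell$. In all other cases $m'=m$ and there is no reward. Thus, for $m\ge1$,

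$$\mathbb E_\ell[\text{reward}+\Phi(m',s)]-\Phi(m,s+1)=\delta\,\frac mN\,B_\ell(x,m,s),\tag{6}$$

where

$$B_\ell=\rho\,(p_\ell-\Delta)-N\max_{i\ge j}\Big(1+\frac{d_i-d_j}m\Big)(p_i-\Delta)^+.$$

For fixed $\Delta$, this expression is non-decreasing in $m$. Since $\Delta\le p_j$, dropping the positive parts does not change the maximum. For fixed $m$, the expression is then a minimum of affine functions of $\Delta$, each with slope at least $N-\rho>0$. Hence **$B_\ell$ is non-decreasing in $m$ and $s$**.

**Step 2: A change of measure.** For $1\le m\le N$ and $\ell<j$, define a second transition rule $\widetilde{\mathbb E}_\ell$. The vector $x$ moves as before. If $c_{j-1}$ increases, which requires $N\ge2$, then $m'=m-1$ with probability $(m-1)/(N-1)$. In all other cases $m'=m$. This rule keeps $1\le m'\le N'$. We have

$$\frac mN\cdot\frac{m-1}{N'}=\frac mN\cdot\frac{m-1}{N-1},\qquad\Big(1-\frac mN\Big)\frac m{N'}=\frac mN\Big(1-\frac{m-1}{N-1}\Big)$$

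when $N'=N-1$. Therefore every function $f$ satisfies

$$\mathbb E_\ell\Big[\frac{m'}{N'}f(x',m')\Big]=\frac mN\,\widetilde{\mathbb E}_\ell\, f(x',m'),\tag{7}$$

where the integrand on the left is zero if $m'=0$.

**Step 3: The total gain.** For $1\le m\le N$, define $\gamma(x,m,0)=0$ and

$$\gamma(x,m,s+1)=\max\Big\{0,\ \max_{0\le\ell<j}\big[\delta B_\ell(x,m,s)+\widetilde{\mathbb E}_\ell\,\gamma(x',m',s)\big]\Big\}.\tag{8}$$

We have $\gamma(\cdot,\cdot,1)\ge\gamma(\cdot,\cdot,0)$, and $B_\ell$ is non-decreasing in $s$. By induction, $\gamma$ is non-decreasing in $s$.

It is also non-decreasing in $m$, again by induction. Indeed, $B_\ell$ is non-decreasing in $m$, and the law of $x'$ does not depend on $m$. Moreover, a step from $m$ ends at or below $m$, while a step from $m+1$ ends at or above $m$.

Set $g=\frac mN\gamma$ for $m\ge1$ and $g=0$ for $m=0$. Then $g\ge0$, and $g$ is non-decreasing in $m$ and $s$.

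**Step 4: $V^j\le\Phi+g$.** This holds for $s=0$. Assume it for $s$, and consider each action with $s+1$ steps left.

- Quitting pays at most $\Phi(m,s+1)$, by Lemma 3.
- If $m=0$, every price gives no reward and $m'=0$. Its value is at most $\Phi(0,s)\le\Phi(0,s+1)$.
- If $m\ge1$ and $\ell<j$, then (6), (7) and (8) bound the value of $p_\ell$ by
$$\Phi(m,s+1)+\frac mN\big[\delta B_\ell+\widetilde{\mathbb E}_\ell\,\gamma(x',m',s)\big]\le\Phi(m,s+1)+g(x,m,s+1).$$
- If $m\ge1$ and $\ell=j$, then $x'=x$ and $m'\le m$, so $g(x',m',s)\le g(x,m,s+1)$. Also,
$$\mathbb E_j[\text{reward}+\Phi(m',s)]=\Phi(m,s)+\delta m(p_j-\Delta)\le\Phi(m,s+1).$$

**Step 5: The case $m=N$.** Here every price with $\ell<j$ keeps $m'=N'$, and it pays $p_\ell$ exactly when $c_{j-1}$ increases. Also, $\Phi(N,s)=W^j_{c_{j-1}}[s]$ is the quitting payoff of Problem $j-1$.

Put $\widehat V(x,s)=\Phi(N,s)+\gamma(x,N,s)$, so that $\widehat V(x,0)=0$. Adding $\Phi(N,s+1)$ to (8) and using (6) gives

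$$\widehat V(x,s+1)=\max\Big\{W^j_{c_{j-1}}[s+1],\ \max_{0\le\ell<j}\mathbb E_\ell\big[\text{reward}+\widehat V(x',s)\big]\Big\}.$$

This is the Bellman equation of Problem $j-1$. Hence $\widehat V=V^{j-1}$, and Step 4 completes the proof. ∎

### A.5. Computing the Policy

Let $\widetilde W_q(\tau)$ interpolate linearly between the values $W_q^1[s]$ at $\tau=s\delta$. For $\tau\in(s\delta,(s+1)\delta]$, apply Definition 1 with $\Delta^1_q[s]$ in place of $\Delta_q(\tau)$. The argument of A.2 shows that this gives a markdown policy.

Let $\widetilde\Delta_q=\widetilde W_q-\widetilde W_{q+1}$. By Lemma 3 and (5), $0\le\widetilde\Delta_q(\tau)-\Delta^1_q[s]\le\delta np_1$. Under any markdown policy posting $p_j$, revenue to date plus $\widetilde W_q(\tau)$ has drift

$$(d_j-q)\big(p_j-\widetilde\Delta_q(\tau)\big)-H_q(\Delta^1_q[s]).$$

This is at most $0$ for RD, and at least $-\delta n^2p_1$ for the computed policy. The loss is therefore at most $\lambda\delta n^2p_1$. Take $\delta=\min\{1/(2n),\varepsilon/(\lambda n^2)\}$. Each of the $\lceil\lambda/\delta\rceil$ steps costs $O(nk)$ arithmetic operations. ∎

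## Appendix B. Omitted Proofs from Section 4

### B.1. Proof of Theorem 2

Let $h(a)=1+\frac12+\dots+\frac1a$, with $h(0)=0$. Define

$$Y_j=h(d_j-C_{j-1})-h(d_j-C_j)\ge0.$$

**The mean of $Y_j$.** Write $N=d_j-C_{j-1}$ and $m=d_j-C_j$. Lemma 1 gives the drift of $Y_j$ at price $p_\ell$.

- If $\ell>j$, it is zero.
- If $\ell=j$, then $Y_j$ rises by $1/m$ at rate $m$, so the drift is $\mathbb 1(m\ge1)$.
- If $\ell<j$, then $Y_j$ moves only when $C_{j-1}$ increases. Its mean change is then $-\frac1N+\frac mN\cdot\frac1m=0$ if $m\ge1$, and $-\frac1N$ if $m=0$.

Since $Y_j$ starts at zero, its value at time $\lambda$ satisfies $\mathbb EY_j\le\bar t_j$. From now on, $\mathbf Y$ and $C$ denote values at time $\lambda$.

**An elementary inequality.** For every integer $a\ge1$,

$$(a+\alpha)\,e^{-1/a}\le a-1+\alpha.\tag{9}$$

Indeed, (9) says $\phi(1/a)\le\alpha$, where $\phi(u)=\frac1{1-e^{-u}}-\frac1u$. We have $\phi(1)=\alpha$ and $\phi'(u)=u^{-2}-(2\sinh\frac u2)^{-2}>0$.

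**A pathwise comparison.** Let $G=\mathrm{Rev}+\alpha r_1$. By (1),

$$G(\mathbf Y)=\sum_jw_j(d_j+\alpha-\mu_j),\qquad\text{where }\ \mu_0=\alpha,\quad\mu_j=(\mu_{j-1}+n_j)e^{-Y_j}.$$

We claim that $\mu_j\le d_j-C_j+\alpha$. This holds for $j=0$. If it holds for $j-1$, then repeated use of (9) gives

$$\mu_j\le(N+\alpha)\prod_{a=m+1}^Ne^{-1/a}\le m+\alpha.$$

Hence $G(\mathbf Y)\ge\sum_jw_jC_j$. The last sum adds up the prices named by the customers' final labels. It is at least the realized revenue, because each buyer paid at most the price named by her label.

As $G$ is concave and non-decreasing,

$$\mathrm{Rev}(X)\le\mathbb EG(\mathbf Y)\le G(\mathbb E\mathbf Y)\le G(\bar{\mathbf t}).$$

This is (4). Finally, $r_1\le p_1$, and $n_1r_1(\bar{\mathbf t})\le\mathrm{Rev}(\bar{\mathbf t})\le\mathrm{OPT}_{\rm NA}$ because $\sum_j\bar t_j\le\lambda$. ∎

### B.2. Proof of Theorem 3

Fix $\varepsilon>0$. Take $k=n$, $p_j=(n-j+1)/n$, $n_j=1$ and $\lambda=(1+\varepsilon)n$.

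Consider the policy that moves down one price after each sale. It collects $\sum_jp_j$ unless a sum of $n$ independent unit exponentials exceeds $\lambda$. That event has exponentially small probability, so $\mathrm{OPT}\ge\sum_jp_j-o(1)$.

By (1), a calendar falls short of $\sum_jp_j$ by $\frac1n\sum_{\ell\le j}e^{-(t_\ell+\dots+t_j)}$. There are $n-a+1$ windows $[\ell,j]$ containing $a$ indices, and their durations sum to at most $a\lambda$. By Jensen's inequality, the shortfall is at least

$$\sum_{a=1}^n\frac{n-a+1}n\exp\Big(-\frac{a\lambda}{n-a+1}\Big).$$

By Fatou's lemma, the limit inferior as $n\to\infty$ is at least $\sum_{a\ge1}e^{-a(1+\varepsilon)}=1/(e^{1+\varepsilon}-1)$. Let $\varepsilon\to0$. The matching upper bound is Theorem 2. ∎

## Appendix C. Omitted Proofs from Section 5

### C.1. Proof of Lemma 2

Fix a customer, and let $u_1\ge u_2\ge\cdots$ be her values for successive units. Call a set of offers *independent* if its members can be assigned to distinct units, each worth at least the offered price. This defines a transversal matroid. In any order of presentation, the accepted offers are independent.

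Now present the offers in decreasing order. Suppose that $m$ have been accepted and the next has price $p$. These $m+1$ offers are independent exactly when $p\le u_{m+1}$. For necessity, all of them have price at least $p$, and one must use a unit of index at least $m+1$. For sufficiency, assign the new offer to unit $m+1$.

So the customer runs the matroid greedy algorithm, which finds an independent set of maximum total price. This proves (a). It also shows that

$$R_i(z)=\sum_jw_j\,\mathrm{rank}(z_1,\dots,z_j,0,\dots,0).$$

Part (b) follows because rank is submodular with increments in $\{0,1\}$.

For (c) we follow Claim 4.5 of Dughmi, Roughgarden and Yan (2011). Take one rank term, treating offers below $p_j$ as loops. Then $-D_aD_b\,\mathrm{rank}$ equals $1$ if two distinct new offers at $p_a$ and $p_b$ are parallel after contracting the offers in $z$, and it equals $0$ otherwise. This relation on $[k]$ is symmetric and transitive. Up to reordering, its matrix is block diagonal with all-one and zero blocks, so it is positive semidefinite. ∎

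### C.2. Proof of Theorem 4

We use the following inequality of Brascamp and Lieb (1976); see Bobkov and Ledoux (2000) for convex domains. Let $\pi$ have density proportional to $e^{\Psi}$ on a bounded open convex subset of a Euclidean space. If $\Psi$ and $g$ are smooth up to the boundary and $\nabla^2\Psi\prec0$, then

$$\mathrm{Var}_\pi(g)\le\mathbb E_\pi\big[\nabla g^\top(-\nabla^2\Psi)^{-1}\nabla g\big].\tag{10}$$

The case $k=1$ is trivial, so let $k\ge2$. Scale the prices so that $p_1=1$.

**Setup.** Fix a policy $X$ that may observe all past visits. Let $Z_i(t)\in\mathbb Z_+^k$ count the offers that customer $i$ has seen at each price. At price $p_\ell$, each $Z_i$ increases by $e_\ell$ at rate one. For $\mathbf z=(z_1,\dots,z_n)$, put

$$f_i(z_i,\mathbf t)=\mathbb E\,R_i(z_i+\mathrm{Poi}(\mathbf t)),\qquad F(\mathbf z,\mathbf t)=\sum_if_i(z_i,\mathbf t),$$

where $\mathrm{Poi}(\mathbf t)$ has independent Poisson coordinates with means $t_j$. Then $F(\mathbf 0,\mathbf t)$ is the revenue of the calendar $\mathbf t$.

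These functions are smooth in $\mathbf t$, since $R_i$ grows at most linearly. Differentiating in $t_\ell$ applies $D_\ell$ inside the expectation. Fix $\ell$ and define

$$g_i=\partial_\ell f_i=f_i(z_i+e_\ell,\cdot)-f_i(z_i,\cdot),\qquad M_i=-\nabla^2f_i.$$

By Lemma 2, $0\le g_i\le1$, $M_i\succeq0$ and $(M_i)_{\ell\ell}\le1$. Since $\nabla g_i=-M_ie_\ell$, the Cauchy–Schwarz inequality for the form $M_i$ gives $\nabla g_i\nabla g_i^\top\preceq M_i$. Summing over customers,

$$\sum_i\nabla g_i\nabla g_i^\top\preceq-\nabla^2F.\tag{11}$$

**The potential.** Let $du$ be the uniform probability measure on the simplex $\Sigma=\{u\in\mathbb R_+^k:\sum_ju_j=1\}$. Define

$$U(\mathbf z,\tau)=\ln\int_\Sigma e^{F(\mathbf z,\tau u)}\,du.$$

Initially, $U(\mathbf 0,\lambda)\le\mathrm{OPT}_{\rm NA}$. At the end, $U(\mathbf Z(\lambda),0)=\sum_iR_i(Z_i(\lambda))$, which is at least the realized revenue by Lemma 2(a).

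For $\tau>0$, let $\pi$ be the probability measure on $\Sigma$ with density proportional to $e^{F(\mathbf z,\tau u)}$. Below, functions of $\mathbf t$ are evaluated at $\tau u$. At price $p_\ell$, the drift of $U(\mathbf Z(t),\lambda-t)$ is

$$\sum_i\ln\mathbb E_\pi e^{g_i}-\mathbb E_\pi[u\cdot\nabla F]\ \le\ \mathbb E_\pi[(e_\ell-u)\cdot\nabla F]+\sum_i\mathrm{Var}_\pi(g_i).\tag{12}$$

Here we applied $e^y\le1+y+y^2$, valid for $|y|\le1$, to $y=g_i-\mathbb E_\pi g_i$. We also used $\sum_ig_i=\partial_\ell F$.

**The first term of (12).** The map $u\mapsto u+\epsilon(e_\ell-u)$ sends $\Sigma$ into itself and has Jacobian $(1-\epsilon)^{k-1}$. Hence

$$(1-\epsilon)^{k-1}\int_\Sigma e^{F(\mathbf z,\,\tau u+\epsilon\tau(e_\ell-u))}\,du\le\int_\Sigma e^{F(\mathbf z,\tau u)}\,du,$$

with equality at $\epsilon=0$. Taking the right derivative there gives $\tau\,\mathbb E_\pi[(e_\ell-u)\cdot\nabla F]\le k-1$. All partial derivatives of $F$ lie in $[0,n]$. So the first term is at most $(k-1)\min\{n,1/\tau\}$.

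**The second term of (12).** Work in the $(k-1)$-dimensional affine hull of $\tau\Sigma$. Inequality (11) still holds for gradients and Hessians within this space. Apply (10) to each $g_i$, under the measure $\pi_\epsilon$ given by $\Psi=F-\epsilon|\mathbf t|^2/2$. With $M=-\nabla^2F$,

$$\sum_i\mathrm{Var}_{\pi_\epsilon}(g_i)\le\mathbb E_{\pi_\epsilon}\mathrm{tr}\big[(M+\epsilon I)^{-1}M\big]\le k-1.$$

Letting $\epsilon\to0$ gives the same bound under $\pi$.

**The additive bound.** The jumps of $U$ are at most $1$ and $|\partial_\tau U|\le n$, so Dynkin's formula applies. It gives

$$\mathrm{Rev}(X)-\mathrm{OPT}_{\rm NA}\le(k-1)\int_0^\lambda\big(1+\min\{n,1/\tau\}\big)\,d\tau\le(k-1)\big(\lambda+1+\ln^+(\lambda n)\big).$$

**The ratio bound.** Let $\bar{\mathbf t}$ be the occupation vector of $X$. For any fixed $y\in\mathbb Z_+^k$, Lemma 2(b) gives

$$\mathbb ER_i(Z_i(\lambda))\le\mathbb ER_i(y+Z_i(\lambda))\le R_i(y)+\sum_\ell\bar t_\ell\,D_\ell R_i(y).$$

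Average over $y\sim\mathrm{Poi}(s\bar{\mathbf t})$ and sum over $i$. With $\varphi(s)=F(\mathbf 0,s\bar{\mathbf t})$, this gives $\mathrm{Rev}(X)\le\varphi(s)+\varphi'(s)$. Multiply by $e^s$ and integrate over $[0,1]$. Since $\varphi(0)=0$, we obtain $(e-1)\mathrm{Rev}(X)\le e\,\varphi(1)\le e\,\mathrm{OPT}_{\rm NA}$. ∎
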